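\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{Bernstein-type Inequalities under Near-Epoch Dependence:\\
A Short Proof without Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note makes two contributions. First, we give a short elementary proof of
the Bernstein-type inequality of Yuan and Spindler (2022) for irregularly spaced
near-epoch dependent (NED) random fields. The original argument rests on
Bradley's coupling theorem and the classical Bernstein inequality. Ours uses
neither: we colour the blocks at random and compare two estimates of one
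truncated sum. The outcome is a single inequality that implies both forms of
their theorem, with a larger constant in the exponent, and whose mixing remainder
involves neither the number of blocks nor the size of the deviation. Second, we
show by counterexamples that the printed statement needs three corrections, two
in the formula for the variance term and one in the range of the block length.
We prove the theorem with these corrections in place.
\end{abstract}

\section{Introduction}

Many spatial models produce observations that are not strongly mixing but are
well approximated by local functions of a strongly mixing field. This property
is called near-epoch dependence (NED). Jenish and Prucha (2012) developed its
limit theory for irregularly spaced locations, and Xu and Lee (2018) proved an
exponential inequality under geometric decay. Yuan and Spindler (2022),
henceforth YS, obtained a Bernstein-type inequality that allows any rate of decay
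as well as infill asymptotics. In their bound the block length enters through an
effective dimension, which may be smaller than that of the ambient space.

The only proof of this result that we know is the original one. It projects block
sums onto neighbourhoods of the blocks, replaces the projections one at a time by
independent copies using the coupling theorem of Bradley (1983), and applies
Bernstein's inequality to the copies. The coupling is carried out twice, once for
each of the two inequalities in the theorem.

Our first contribution is a proof in which no independent copies are constructed.
We keep the blocks and the local projections. The rest consists of a one-step
recursion and a fourth-moment computation, both proved here in a few lines. The
resulting inequality, Theorem~\ref{thm:main}, implies both inequalities of YS.
The only result we quote is Davydov's covariance inequality, which serves, as in
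YS, to express the variance term through the dependence coefficients.

Our second contribution concerns the statement. Theorem~\ref{thm:YS} below is
Theorem~1 of YS, for all their NED exponents and mixing classes and with all
their explicit prefactors, subject to three corrections.
Proposition~\ref{prop:counter} shows that the statement is false without them.

Section 2 describes the setting, Section 3 states the inequalities and explains
the method, and Section 4 concludes. All proofs are in the Appendix.

\section{NED Random Fields on Irregular Locations}

\subsection{Locations and Blocks}

We need only the following part of Assumptions 1--5 of YS.

\begin{assumption}\label{as:loc}
The sites $s_1,\dots,s_N$ are deterministic points of
\[
R_N=\prod_{k=1}^{d_2}(0,H_k]\times(0,H_0]^{d_1},\qquad d_1+d_2=d,\quad d_2\ge1,
\]
where $H_0$ does not depend on $N$ and $\min_{1\le k\le d_2}H_k\ge\beta(N)$.
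Distinct sites are more than $d_0$ apart, where $d_0>0$ is non-increasing in $N$.
\end{assumption}

The integer $d_2$ is the effective dimension. Given a length $p_N>0$, the
\emph{blocks} are the sets
\[
\prod_{k=1}^{d_2}\big((j_k-1)p_N,\ j_kp_N\big]\times(0,H_0]^{d_1},
\qquad j\in\mathbf{Z}^{d_2}.
\]
The \emph{type} of a block is $j$ modulo $2$. There are $2^{d_2}$ types, and
distinct blocks of the same type are at least $p_N$ apart. We write $n$ for the
largest number of sites in a block, and $\nu(r)$ for the largest number of sites
within distance $r$ of a site.

\subsection{Dependence Conditions}

Each site $s_i$ carries a real random variable $Z_i$ and a random vector
$\epsilon_i$. Let $\mathcal F_i(r)=\sigma(\epsilon_j:\|s_j-s_i\|\le r)$, and let
\[
\alpha(\mathcal G,\mathcal H)
=\sup\{|\PP(G\cap H)-\PP(G)\PP(H)|:G\in\mathcal G,\ H\in\mathcal H\}.
\]
The functions $\psi_Z$ and $\psi_\epsilon$ below are positive and non-increasing,
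and tend to $0$.

\begin{assumption}\label{as:ned}
For all $i$, $EZ_i=0$ and $|Z_i|\le A$. For some $p\ge1$, all $i$ and all $r>0$,
\[
\|Z_i-E[Z_i\mid\mathcal F_i(r)]\|_p\le A(N)\psi_Z(r).
\]
\end{assumption}

\begin{assumption}\label{as:mix}
For some $\tau\ge0$ and all non-empty sets of sites $U$ and $V$,
\[
\alpha\big(\sigma(\epsilon_i:s_i\in U),\ \sigma(\epsilon_i:s_i\in V)\big)
\le(|U|+|V|)^\tau\,\psi_\epsilon(\operatorname{dist}(U,V)).
\]
\end{assumption}

Our variance parameter is
\[
v=\frac1N\sum_{i,j=1}^N|EZ_iZ_j|.
\]
The term $\V$ of YS is obtained, in the proof of their Proposition 6, by bounding
such sums of absolute covariances. To define it, fix $\delta>0$ and a positive
integer $\tau_N$, and put $\theta=\delta/(2+\delta)$, $a=\tau_Nd_0/\sqrt2$ and
$n_0=\lfloor H_0/d_0\rfloor+1$. Let $\sigma_q$ be an upper bound for
$\max_i\|Z_i\|_q$, write $\sigma=\sigma_2$, and let $\Sigma$ be an upper bound
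for $\max_{i\ne j}(E|Z_iZ_j|+E|Z_i|E|Z_j|)$. Set $\tilde\sigma=\sigma$ if $p\ge2$
and $\tilde\sigma=\sigma_{p/(p-1)}$ if $1\le p<2$. Then
\begin{align*}
\V&=\sigma^2+2^{d_2}n_0^{d_1}\tau_N^{d_2}\Sigma
   +(2\pi)^{d_2}H_0^{d_1}d_0^{-d}(\T_1+\T_2+\T_3),\\
\T_1&=4A(N)\int_a^\infty\rho^{d_2-1}\psi_Z^2(\rho/3)\,d\rho,\qquad
\T_2=8A(N)\tilde\sigma\int_a^\infty\rho^{d_2-1}\psi_Z(\rho/3)\,d\rho,\\
\T_3&=2^\tau\sigma_{2+\delta}^2\int_a^\infty
   \rho^{d_2-1}\,\nu(\rho/3)^{\tau\theta}\,\psi_\epsilon^\theta(\rho/3)\,d\rho .
\end{align*}
The formula printed in YS, which we call $\V_0$, has $\sigma$ in place of
$\tilde\sigma$ and lacks the factor $\nu(\rho/3)^{\tau\theta}$. These are the
first two corrections. The former matters only if $p<2$, and the latter only if
$\tau>0$.

\begin{proposition}\label{prop:var}
Under Assumptions \ref{as:loc}--\ref{as:mix} there is a constant $\kappa$,
depending only on $d$, $H_0$ and $\sup_Nd_0$, such that
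\begin{itemize}
\item[\rm(i)] $n\le\kappa\,p_N^{d_2}d_0^{-d}$ whenever $p_N\ge\min(1,d_0)$;
\item[\rm(ii)] $v\le\kappa\V$.
\end{itemize}
\end{proposition}

\section{Bernstein-type Inequalities without Coupling}

For strongly mixing variables, exponential bounds with an additive remainder are
usually proved by coupling; see Rio (1995), Liebscher (1996), Bosq (1998,
Theorem 1.3) and, for unordered families, Lampert, Ralaivola and Zimin (2018).
Every coupled variable contributes an error, so the remainder grows with the
number of blocks. Merlev\`ede, Peligrad and Rio (2009) have no remainder, but they
treat sequences with geometric decay.

Our ingredients come from elsewhere. Kuszmaul (2025) proves Chernoff bounds by
splitting a sum into about as many groups as the desired exponent. Our
Lemma~\ref{lem:rec} adds a mixing error to the tail recursion of Arratia and
Baxendale (2015, Lemma 2.1), which belongs to the size-bias method of Ghosh and
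Goldstein (2011). Lemma~\ref{lem:four} is a truncated form of the fourth moment
method of Berger (1997). Random splitting of the index set was used for moment
bounds under interlaced mixing by Bradley (1992) and by Bryc and Smole\'nski
(1993). We have not seen these ideas combined in the way described next.

\subsection{The Approach}

Let $S_N=\sum_iZ_i$. Divide the blocks into about $k$ groups, truncate the
absolute value of each group sum at a level of order $Nt/k$, and call the total
$W$. Its mean is of order at most $\sqrt{kNv}$, which is a small fraction of $Nt$
if $k\ll Nt^2/v$. Since the terms of $W$ are bounded and non-negative, a simple
recursion shows that $W$ reaches the order $Nt$ with probability at most
$e^{-ck}$ plus a constant times one mixing coefficient.

Truncation could conceal a large value of $S_N$ that is carried by a few groups.
Choosing the groups at random prevents this, provided that a single block sum is
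small compared with the truncation level, that is, $k\ll Nt/(nA)$. The two
restrictions on $k$ are the two regimes of Bernstein's inequality.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:loc}--\ref{as:mix}, for all $t>0$ and $p_N>0$,
\begin{align}
\PP(|S_N|>Nt)\le{}&3\exp\Big(-\frac{Nt^2}{4^{d_2+10}(v+nAt)}\Big)\notag\\
&+2^{d_2+5}N^\tau\psi_\epsilon(p_N/3)
+\Big(\frac{8A(N)\psi_Z(p_N/3)}{t}\Big)^p.\label{eq:main}
\end{align}
\end{theorem}

\subsection{The Inequalities of Yuan and Spindler}

Following YS, put $Q=\prod_{k=1}^{d_2}\big(H_k/(2p_N)\big)$ and
\[
M=\begin{cases}Q,&\tau=0,\\(Q-1)^{1-\tau}N^\tau,&0<\tau<1,\\N^\tau,&\tau\ge1,\end{cases}
\qquad
M'=\begin{cases}Q,&\tau=0,\\(Q-1)^{1-2\tau/3}N^{2\tau/3},&0<\tau<3/2,\\
N^\tau,&\tau\ge3/2.\end{cases}
\]

\begin{theorem}\label{thm:YS}
Let Assumptions \ref{as:loc}--\ref{as:mix} hold. There are constants $C_2$ and
$C_3$, depending only on $d$, $H_0$ and $\sup_Nd_0$, with the following property.
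For $t>0$ and $\min(1,d_0)\le p_N<\beta(N)/2$, put
\[
\mathcal E=2^{d_2+1}\exp\Big(-\frac{Nd_0^dt^2}{C_3(\V d_0^d+C_2p_N^{d_2}At)}\Big),
\qquad
\mathcal R=2^{d_2}\Big(\frac{2^{d_2+2}A(N)\psi_Z(p_N/3)}{t}\Big)^p.
\]
Then
\begin{equation}\label{eq:YS1}
\PP(|S_N|>Nt)\le\mathcal E
+11\cdot2^{d_2+\tau+\frac12}\Big(\frac{2^{d_2+1}A}{t}+1\Big)^{1/2}
M\,\psi_\epsilon(p_N/3)+\mathcal R.
\end{equation}
If moreover $\sigma_1\le Ct/2^{d_2+1}$ for some $C>0$, then
\begin{equation}\label{eq:YS2}
\PP(|S_N|>Nt)\le\mathcal E
+11\cdot2^{d_2+1}C^{1/3}M'\,\psi_\epsilon^{2/3}(p_N/3)+\mathcal R.
\end{equation}
\end{theorem}

YS also record the order of $Q$. Their upper estimate restates their assumption
on the volume of $R_N$. Their lower estimate is a packing bound, which
\eqref{eq:pack} below and Proposition~\ref{prop:var}(i) give in the form
$Q\ge Nd_0^d/(3^{d_2}\kappa p_N^{d_2})$.

The lower bound on $p_N$ is the third correction. It is implicit in YS, whose
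count of the sites in a cube assumes a side of length at least $1$. None of the
three corrections can be dropped.

\begin{proposition}\label{prop:counter}
Let $C_2$ and $C_3$ be any positive constants depending only on $d$, $d_2$,
$H_0$, $\sup_Nd_0$, $p$, $\tau$ and $\delta$. In each of the following cases,
\eqref{eq:YS1} fails for some field satisfying the hypotheses of YS:
\begin{itemize}
\item[\rm(a)] $1\le p<2$ and $\V$ is replaced by $\V_0$;
\item[\rm(b)] $\tau>0$ and $\V$ is replaced by $\V_0$;
\item[\rm(c)] $p_N$ is allowed to be arbitrarily small.
\end{itemize}
\end{proposition}

\section{Discussion and Conclusion}

Besides shortening the argument, the absence of $Q$ from \eqref{eq:main} closes a
gap. Successive coupling must separate each block from all earlier ones, whereas
the estimate of the coupling error in YS counts only the sites near two
consecutive blocks. With the full count, that argument gives $QN^\tau$ in place
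of $M$ when $\tau>0$. Theorem~\ref{thm:YS} shows that the stated factors $M$ and
$M'$ are nevertheless valid. Removing $Q$ uses the fact that
Assumption~\ref{as:mix} covers interlaced sets, and we make no such claim for
mixing between past and future alone.

The price is the constant in the exponent, which the theorem of YS leaves to be
specified in its proof. Their computation has $C_3=2^{2d_2+5}$. Ours gives
$C_2=1$ and $C_3=2^{2d_2+20}\kappa$, and we have not tried to optimize it. This
does not affect convergence rates.

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Arratia, R., \& Baxendale, P. (2015). Bounded size bias
coupling: a Gamma function bound, and universal Dickman-function behavior.
\emph{Probab. Theory Related Fields}, 162, 411--429.

Berger, B. (1997). The fourth moment method. \emph{SIAM J. Comput.}, 26,
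1188--1207.

Bosq, D. (1998). \emph{Nonparametric Statistics for Stochastic Processes}
(2nd ed.). Springer.

Bradley, R. C. (1983). Approximation theorems for strongly mixing random
variables. \emph{Michigan Math. J.}, 30, 69--81.

Bradley, R. C. (1992). On the spectral density and asymptotic normality of weakly
dependent random fields. \emph{J. Theoret. Probab.}, 5, 355--373.

Bryc, W., \& Smole\'nski, W. (1993). Moment conditions for almost sure convergence
of weakly correlated random variables. \emph{Proc. Amer. Math. Soc.}, 119,
629--635.

Davydov, Yu. A. (1968). Convergence of distributions generated by stationary
stochastic processes. \emph{Theory Probab. Appl.}, 13, 691--696.

Ghosh, S., \& Goldstein, L. (2011). Concentration of measures via size-biased
couplings. \emph{Probab. Theory Related Fields}, 149, 271--278.

Hall, P., \& Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its
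Application}. Academic Press.

Jenish, N., \& Prucha, I. R. (2012). On spatial processes and asymptotic inference
under near-epoch dependence. \emph{J. Econometrics}, 170, 178--190.

Kuszmaul, W. (2025). A simple and combinatorial approach to proving Chernoff
bounds and their generalizations. arXiv:2501.03488.

Lampert, C. H., Ralaivola, L., \& Zimin, A. (2018). Dependency-dependent bounds
for sums of dependent random variables. arXiv:1811.01404.

Liebscher, E. (1996). Strong convergence of sums of $\alpha$-mixing random
variables with applications to density estimation. \emph{Stochastic Process.
Appl.}, 65, 69--80.

Merlev\`ede, F., Peligrad, M., \& Rio, E. (2009). Bernstein inequality and
moderate deviations under strong mixing conditions. In \emph{High Dimensional
Probability V} (pp. 273--292). IMS.

Rio, E. (1995). The functional law of the iterated logarithm for stationary
strongly mixing sequences. \emph{Ann. Probab.}, 23, 1188--1203.

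Xu, X., \& Lee, L.-F. (2018). Sieve maximum likelihood estimation of the spatial
autoregressive Tobit model. \emph{J. Econometrics}, 203, 96--112.

Yuan, Z., \& Spindler, M. (2022). Bernstein-type inequalities and nonparametric
estimation under near-epoch dependence. arXiv:2208.11433. Statements and numbering
refer to the revised version, which includes infill asymptotics.
\par\endgroup

\appendix

\section{Proofs for Section 2}

\textbf{Proof of Proposition \ref{prop:var}.}
Here $\lesssim$ hides constants that depend only on $d$, $H_0$ and $\sup_Nd_0$.
A cube of side $d_0/\sqrt d$ contains at most one site. Hence, for
$y\ge\min(1,d_0)$, the number of sites whose first $d_2$ coordinates lie in a
given cube of side $y$ is at most
\[
(1+\sqrt d\,y/d_0)^{d_2}(1+\sqrt d\,H_0/d_0)^{d_1}\lesssim y^{d_2}d_0^{-d}.
\]
This proves (i), and it shows that $\nu(r)\lesssim r^{d_2}d_0^{-d}$ for
$r\ge d_0$.

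For (ii) we use the inequality of Davydov (1968), in the form of Hall and Heyde
(1980, Corollary A.2):
\[
|\operatorname{Cov}(X,Y)|\le
8\,\alpha(\sigma(X),\sigma(Y))^\theta\,\|X\|_{2+\delta}\|Y\|_{2+\delta}.
\]
Let $0<\rho\le r_{ij}:=\|s_i-s_j\|$ and $Z_i'=E[Z_i\mid\mathcal F_i(\rho/3)]$.
Write $Z_iZ_j=(Z_i-Z_i')Z_j+Z_i'(Z_j-Z_j')+Z_i'Z_j'$. H\"older's inequality for
the first two terms and Davydov's for the third give
\[
|EZ_iZ_j|\le g(\rho):=2\tilde\sigma A(N)\psi_Z(\rho/3)
+8\sigma_{2+\delta}^2\big\{(2\nu(\rho/3))^\tau\psi_\epsilon(\rho/3)\big\}^\theta .
\]
If $r_{ij}>2a$, average this over $\rho\in[r_{ij}/2,r_{ij}]$ with respect to
$d\rho/\rho$. If $0<r_{ij}\le2a$, use $|EZ_iZ_j|\le\Sigma$. Summing over $j$
yields, for every $i$,
\[
\sum_j|EZ_iZ_j|\le\sigma^2+\nu(2a)\Sigma
+\frac1{\log2}\int_a^\infty\nu(2\rho)g(\rho)\frac{d\rho}\rho .
\]
Since $\nu(2a)\lesssim\tau_N^{d_2}d_0^{-d_1}\lesssim\tau_N^{d_2}n_0^{d_1}$ and the
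integral is $\lesssim d_0^{-d}(\T_2+\T_3)$, the right side is $\lesssim\V$.\done

\section{Proofs for Section 3}

\begin{lemma}\label{lem:rec}
Let $U_1,\dots,U_k$ take values in $[0,h]$, and put $W=\sum_cU_c$ and $\mu=EW$.
Suppose that $\alpha(\sigma(U_c),\sigma(W-U_c))\le\alpha_0$ for every $c$. Then,
for every event $F$ and every integer $\ell\ge0$,
\[
E[W1_F]\le(2\mu+\ell h)\PP(F)+2^{-\ell}\mu+2kh\alpha_0 .
\]
\end{lemma}

\noindent\textbf{Proof.}
We may assume $\mu>0$. Put $G(w)=E[W1\{W>w\}]$. Using
$U_c=\int_0^h1\{U_c>y\}\,dy$ in the second step, we have
\[
E[U_c1\{W>w+h\}]\le E[U_c1\{W-U_c>w\}]\le EU_c\;\PP(W-U_c>w)+h\alpha_0 .
\]
Sum over $c$. For $w\ge2\mu$ this gives
\[
G(w+h)\le\mu\PP(W>w)+kh\alpha_0\le\tfrac12G(w)+kh\alpha_0 .
\]
Starting from $G(2\mu)\le\mu$, we obtain
$G(2\mu+\ell h)\le2^{-\ell}\mu+2kh\alpha_0$. Now take $w=2\mu+\ell h$ in
$E[W1_F]\le w\PP(F)+G(w)$.\done

\begin{lemma}\label{lem:four}
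Let $Y$ be a finite sum of independent random variables, each of which differs
from its mean by at most $b$. Then, for every $h>0$,
\[
2E\min(|Y|,h)\ge\min(|EY|,4h/9)-b .
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $\mu=|EY|$, $w=\operatorname{Var}Y$ and $s=\sqrt{\mu^2+w}$. We may assume
$\mu>b$. By independence, $|E(Y-EY)^3|\le bw$ and $E(Y-EY)^4\le3w^2+b^2w$. Hence
\[
EY^4\le\mu^4+6\mu^2w+4\mu bw+3w^2+b^2w\le\mu^4+11\mu^2w+3w^2\le4s^4,
\]
the last step because $3\mu^4-3\mu^2w+w^2\ge0$. For $y\ge0$, the inequalities
$y(y-2)^2(y+4)\ge0$ and $(y^2-6)^2\ge0$ together say that
$16\min(y,9/4)\ge12y^2-y^4$. Therefore
\[
E\min(|Y|/s,\,9/4)\ge(12-4)/16=1/2 .
\]
Finally, $\min(|Y|,h)\ge\min(\mu,4h/9)\cdot\min(|Y|/s,9/4)$, since $\mu\le s$.\done

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Write $L=2^{d_2}$, $b=nA$, $u=Nt/8$, $\Delta=A(N)\psi_Z(p_N/3)$,
$\alpha_0=N^\tau\psi_\epsilon(p_N/3)$ and
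\[
\lambda=\frac{Nt^2}{2^{19}L^2(v+bt)} .
\]
The right side of \eqref{eq:main} is $3e^{-\lambda/2}+32L\alpha_0+(N\Delta/u)^p$,
so we may assume $\lambda\ge1$ and $N\Delta\le u$. Take
$\ell=\lfloor\lambda\rfloor$, $k=128L\ell$ and $h=16u/k$. Then
$Lk\le Nt^2/(2^{12}(v+bt))$, and so
\begin{equation}\label{eq:par}
\sqrt{LkNv}\le u/8,\qquad Lkb\le u/4,\qquad L\ell h=u/8 .
\end{equation}

\textbf{Step 1} (Projection and colouring).
Let $\xi_i=E[Z_i\mid\mathcal F_i(p_N/3)]$, $D=\sum_i|Z_i-\xi_i|$ and
$F=\{|\sum_i\xi_i|>7u\}$. Then $|\xi_i|\le A$ and $\|D\|_p\le N\Delta$, and
Markov's inequality gives
\begin{equation}\label{eq:proj}
\PP(|S_N|>Nt)\le\PP(F)+\PP(D>u)\le\PP(F)+(N\Delta/u)^p .
\end{equation}
A \emph{colouring} assigns one of the colours $1,\dots,k$ to each block that
contains a site. Given a colouring, let $I_{mc}$ index the sites in blocks of type
$m$ and colour $c$, and put
\[
Y_{mc}=\sum_{i\in I_{mc}}\xi_i,\qquad W=\sum_{m,c}\min(|Y_{mc}|,h).
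\]
The event $F$ does not depend on the colouring. We estimate $W1_F$ in two ways.

\textbf{Step 2} (Upper bound for a fixed colouring).
The $Lk$ sets $I_{mc}$ are disjoint, so the Cauchy--Schwarz inequality and
\eqref{eq:par} give
\[
EW\le ED+\sum_{m,c}E\Big|\sum_{i\in I_{mc}}Z_i\Big|
\le u+\sqrt{LkNv}\le\tfrac98u .
\]
Fix $m$ and $c$. The variable $Y_{mc}$ and the family $(Y_{mc'})_{c'\ne c}$ are
determined by the $\epsilon_i$ on two sets of sites that are at least
$p_N-2p_N/3=p_N/3$ apart. These sets have at most $N$ elements together, so the
mixing coefficient is at most $\alpha_0$. Apply Lemma~\ref{lem:rec} to the $k$
variables $\min(|Y_{mc}|,h)$ of each type, and add the $L$ inequalities:
\begin{align}
E[W1_F]&\le(2EW+L\ell h)\PP(F)+2^{-\ell}EW+2Lkh\alpha_0\notag\\
&\le u\Big(\tfrac{19}8\PP(F)+\tfrac98\,2^{-\ell}+32L\alpha_0\Big).\label{eq:up}
\end{align}

\textbf{Step 3} (Lower bound for a fixed outcome).
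Now fix the values $\xi_i$ and colour the blocks independently and uniformly. Let
$\overline W$ be the average of $W$ over the colourings, and let $X_m$ be the sum
of the $\xi_i$ over all blocks of type $m$. Each such block contributes to
$Y_{mc}$, independently of the others, its block sum with probability $1/k$ and
zero otherwise. Block sums are bounded by $b$, so Lemma~\ref{lem:four} applies to
$Y_{mc}$, whose mean is $X_m/k$. On $F$ we have $\sum_m|X_m|>7u$, and
$4kh/9=64u/9>7u$. Hence, on $F$,
\begin{equation}\label{eq:low}
\overline W\ge\frac12\Big(\sum_m\min(|X_m|,4kh/9)-Lkb\Big)
\ge\frac12\Big(7u-\frac u4\Big)=\frac{27}8u .
\end{equation}

\textbf{Step 4} (Comparison).
Average \eqref{eq:up} over the colourings. By \eqref{eq:low}, the left side
becomes at least $\frac{27}8u\,\PP(F)$. Therefore
\[
\PP(F)\le\tfrac98\,2^{-\ell}+32L\alpha_0\le3e^{-\lambda/2}+32L\alpha_0,
\]
and \eqref{eq:proj} completes the proof.\done

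\noindent\textbf{Proof of Theorem \ref{thm:YS}.}
Take $C_2=1$ and $C_3=4^{d_2+10}\kappa$. By Proposition~\ref{prop:var} and
$d_2\ge1$, the first and third terms of \eqref{eq:main} are at most $\mathcal E$
and $\mathcal R$. Thus
\begin{equation}\label{eq:exc}
x:=\big(\PP(|S_N|>Nt)-\mathcal E-\mathcal R\big)_+
\le2^{d_2+5}N^\tau\psi_\epsilon(p_N/3).
\end{equation}
We may assume $t<A$, since otherwise the probability is zero. As $H_k>2p_N$ for
$1\le k\le d_2$, we have $Q>1$, and counting blocks gives
\begin{equation}\label{eq:pack}
N\le n\prod_{k=1}^{d_2}(H_k/p_N+1)\le3^{d_2}Qn .
\end{equation}
If $Q<2$, then \eqref{eq:pack} makes the first term of \eqref{eq:main} at least
$3/e$, so $\mathcal E>1$ and there is nothing to prove. If $Q\ge2$, then
$M\ge N^\tau$ and $M'\ge N^{2\tau/3}$. Now \eqref{eq:YS1} follows from
\eqref{eq:exc}, because $11\sqrt2\,(2^{d_2+1}A/t+1)^{1/2}\ge11\sqrt{10}>32$.

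For \eqref{eq:YS2}, Markov's inequality also gives
$x\le\sigma_1/t\le C2^{-d_2-1}$. Use this for the first factor of
$x=x^{1/3}x^{2/3}$ and \eqref{eq:exc} for the second. The result is
\[
x\le8\cdot2^{d_2/3}C^{1/3}N^{2\tau/3}\psi_\epsilon^{2/3}(p_N/3),
\]
which implies \eqref{eq:YS2}.\done

\section{Counterexamples to the Uncorrected Statement}

The proofs above do not depend on this appendix.

\medskip\noindent\textbf{Proof of Proposition \ref{prop:counter}.}
Take $d=d_2=1$, $s_i=i$, $d_0=1/2$, $H_1=\beta(N)=N$, $A=A(N)=\tau_N=1$ and
$\Sigma=2\sigma^2$.

For (a) and (b), cut the sites into consecutive runs of length $m$, with the
$\epsilon$-vectors of different runs independent and identically distributed. On
each run let all $Z_i$ equal one centred function $\zeta$ of its
$\epsilon$-vector, with $E\zeta^2=\sigma^2$. There is no dependence at distances
$r\ge m$, so we continue both $\psi_Z$ and $\psi_\epsilon$ there by
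$\psi(r)=\psi(m-)e^{-r}$. Put $p_N=N^{1/4}$ and $t=\sigma\sqrt{m/N}$, and let
$N\to\infty$ through multiples of $m$. Both remainders in \eqref{eq:YS1} tend to
$0$, as does $p_Nt$. By the central limit theorem, the left side has a limit
greater than $0.3$. So \eqref{eq:YS1} with $\V_0$ would give
$0.3\le4\exp(-m\sigma^2/(C_3\V_0))$, and hence $m\sigma^2\le3C_3\V_0$. It is
therefore enough to make $\V_0/(m\sigma^2)$ arbitrarily small.

(a) Let $\zeta$ equal $1$ and $-1$ with probability $\sigma^2/2$ each, and $0$
otherwise. Put $\epsilon_i=\zeta$ at the first site of the run and $\epsilon_i=0$
at the others. The $\epsilon_i$ are independent, so $\psi_\epsilon$ can be taken
arbitrarily small on $(0,\infty)$. Since $E[Z_i\mid\mathcal F_i(r)]$ is $Z_i$ or
$0$, we can take $\psi_Z=\sigma^{2/p}$ on $[0,m)$. Then
$\V_0=O(\sigma^2+m\sigma^{1+2/p})$. As $p<2$, this is $o(m\sigma^2)$ when
$m\to\infty$ and $\sigma\to0$.

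(b) Let $m=\ell^2$, let $\zeta$ be a fair sign, and cut each run into $\ell$
intervals of length $\ell$. Given $\zeta$, let these intervals carry independent
sign vectors $(\epsilon_i)$, each uniform among those with product $\zeta$. Any
collection of fewer than $\ell$ of the $\epsilon_i$ is independent, so we can take
$\psi_\epsilon=\ell^{-\tau}$ on $(0,m)$. Again $E[Z_i\mid\mathcal F_i(r)]$ is
$Z_i$ or $0$, and it is $Z_i$ for $r\ge\ell$. So we can take $\psi_Z=1$ on
$[0,\ell)$ and $\psi_Z=1/\ell$ on $[\ell,m)$. Here $\sigma=1$ and
$\V_0=O(\ell+m\ell^{-\tau\theta})=o(m)$ as $\ell\to\infty$.

(c) Fix $N$, let the $Z_i=\epsilon_i$ be independent copies of the variable
$\zeta$ in (a), and put $t=1/(2N)$ and $p_N=\sigma^2$. Both $\psi_Z$ and
$\psi_\epsilon$ can be taken arbitrarily small on $(0,\infty)$, and then
$\V=O(\sigma^2)$. Inequality \eqref{eq:YS1} would give
$\sigma^2(1-\sigma^2)^{N-1}\le4e^{-c/\sigma^2}$ with $c>0$ independent of
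$\sigma$. This is false for small $\sigma$.\done

\end{document}
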